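\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Open-end bin packing with two batches and shared bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the open-end bin packing problem Max-OEBP, a bin is valid if its load without its largest item is below $1$. We consider inputs that arrive in two batches, where the second batch may be added to the bins of the first one, and running time is not restricted. For item sizes in $(0,\frac1t)$, where $t\geq 1$ is an integer, we prove that the best asymptotic approximation ratio is $\frac{(t+1)^2}{t^2+t+1}$. Thus, for sizes below $1$, sharing bins reduces the ratio from $\frac32$ to $\frac43$. For the same inputs we find the entire trade-off between the cost of the first batch and the final cost. In a fair version, where no solution may put the second batch into a bin before the first one, we find the tight ratio for every upper bound on the sizes, and it is $\frac43$ for sizes in $(0,1]$. For Max-OEBP itself with items of size $1$, we show only that the ratio is between $\frac43$ and $\frac32$. The main tool is an inequality for pairs of weight functions, proved using Farey fractions.
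\end{abstract}

\section{Introduction}
We study the {\it open-end bin packing} problem Max-OEBP. Items have rational sizes in $(0,1]$, and they are to be partitioned into a minimum number of valid bins. A bin is valid if the total size of its items, apart from one largest item, is strictly below $1$. Such a bin has two resources: a unit of space, and one place for an item of arbitrary size.

Epstein \cite{E21} analyzed this problem for inputs that arrive in batches, where every batch has its own bins. In her worst-case inputs, one batch needs mostly space and the other one needs mostly the places for arbitrary items. This suggests the following question. If the second batch is allowed to use the bins of the first one, how much of the loss can be avoided? The difficulty is that the algorithm does not know which resource the second batch will need, and leaving either of them unused is costly if the second batch turns out to be empty.

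\medskip
\noindent{\bf Bin packing with two batches.}
An algorithm receives a set $I_1$ of items and packs it. It then receives a set $I_2$, possibly empty, and packs it into existing bins and new bins, without moving any item of $I_1$. All bins must be valid. As in \cite{E21}, the algorithm may solve offline problems optimally, so the ratio measures only the lack of information.

We also consider a {\it fair version}, named after the fair online variant discussed below. Here the items of one batch may enter a bin in any order, but the first batch enters before the second one. Thus, a bin with an item of $I_2$ is valid only if its load is below $1$ after its largest item {\it of $I_2$} is removed. This rule applies to the optimal solution too.

\medskip
\noindent{\bf Measures.}
Let $OPT_1$ and $OPT$ be the optimal costs for $I_1$ and for $I_1\cup I_2$. Let $ALG_1$ and $ALG$ be the numbers of bins of the algorithm after the first batch and at the end. An {\it $(r_1,r_2)$-algorithm} satisfies $ALG_1\leq r_1\cdot OPT_1+o(OPT_1)$ and $ALG\leq r_2\cdot OPT+o(OPT)$ for all inputs. The asymptotic approximation ratio is the limit superior of the worst value of $ALG/OPT$ as $OPT$ grows. Since $I_2$ may be empty, an algorithm with ratio $r$ is an $(r,r)$-algorithm.

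\medskip
\noindent{\bf Literature review.}
Batched bin packing is due to Gutin, Jensen and Yeo \cite{GJY}, who proved a lower bound of about $1.3871$ for classic bin packing with two batches and shared bins. Upper bounds of $\frac{19}{12}$ and $\frac32$ were given by D\'osa \cite{Dosa} and by Epstein \cite{E16}.

For Max-OEBP with separate bins, the tight ratio for any fixed number of at least two batches is $1+\frac1{t+1}$ for sizes in $(0,\frac1t)$, and it is $2$ for sizes in $(0,1]$ \cite{E21}. Online open-end packing, where the excluded item is the last one of its bin, was studied against an optimal solution that may reorder the input \cite{Zhang,LDY}, and in the fair variant, where it may not \cite{YL,BEL}. For the fair variant, Balogh, Epstein and Levin \cite{BEL} obtained ratios of $1.44465$ without items of size $1$ and $1.691561$ with them. It is noted in \cite{E21} that similar algorithms give the same bounds for Max-OEBP. We are not aware of earlier work on batched open-end packing with shared bins.

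We use several known ideas. Leung, Dror and Young \cite{LDY} treat the offline problem by setting the largest items aside and packing the rest as in classic bin packing. Leaving some large items alone in their bins, in anticipation of later items, is a standard online technique \cite{LL}. The linear program that we use is a variant of that of Gilmore and Gomory \cite{GG}. Weight functions that truncate the size, and the input of Lemma \ref{lower}, are used in \cite{E21} for the analysis of greedy algorithms.

\medskip
\noindent{\bf Notation.}
The load of a multiset $X$ of items is its total size $s(X)$. A {\it body} is a multiset of load below $1$. A bin is valid for Max-OEBP exactly if it consists of a body and at most one additional item, called its {\it head}. For a function $y$ on items, $y(X)$ is its sum over $X$. We write $O(\log x)$ for $O(\log(x+2))$, and we let
$$R_t=\frac{(t+1)^2}{t^2+t+1}=1+\frac{t}{t^2+t+1}\ ,\qquad\mbox{so that}\quad R_1=\frac43\ ,\quad R_2=\frac97\ ,\quad R_3=\frac{16}{13}\ .$$

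\noindent{\bf Structure of the paper and results.}
Section \ref{tools} presents the weight functions and the general form of our algorithms. In Section \ref{max} we consider Max-OEBP with sizes in $(0,\frac1t)$. We show that for $1\leq r_1\leq r_2$, an $(r_1,r_2)$-algorithm exists if and only if
$$r_1+t(t+1)\cdot r_2\geq (t+1)^2\ .$$
The best ratio is therefore $R_t$. The choice $r_1=1$ shows that sharing is of no use in the worst case if the first batch has to be packed optimally. For $t\geq2$, our algorithm takes every body from a single batch, so sharing the open ends is enough.

In Section \ref{more} we show that the tight ratio for the fair version with sizes in $(0,\beta]$ is $R_{\lceil1/\beta\rceil}$, for every $0<\beta\leq1$. We also give bounds of $\frac43$ and $\frac32$ for Max-OEBP with sizes in $(0,1]$, where we do not find the tight ratio. All lower bounds hold for randomized algorithms, and all our algorithms are deterministic.

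\section{Fractional packings and weight functions}\label{tools}

\subsection{One batch}
Fix a batch $I$ with $n$ items. A multiset $X$ over $I$ may contain several copies of an item $i$, and $X_i$ is their number. A pair $(c,F)$ is a {\it plan} for $I$ if there are non-negative numbers $h_i$ for the items, and $z_X$ for the bodies over $I$, such that
$$h_i+\sum_X X_i\, z_X\geq1\quad\mbox{for all } i\in I\ ,\qquad \sum_i h_i\leq c\ ,\qquad \sum_X z_X\leq F\ .$$
That is, $I$ is covered fractionally by $c$ heads and $F$ bodies. The plans form a polyhedron in the non-negative quadrant, which is closed under increasing a coordinate.

For $0\leq p\leq1$, let $V(p)$ be the minimum of $pc+(1-p)F$ over all plans, and call a plan {\it $p$-optimal} if it attains this minimum. The function $V$ is continuous. It does not exceed the optimal cost $k$ for $I$, since $(k,k)$ is a plan.

A {\it $p$-weight} on $I$ is a non-negative function $y$ on the items, under which every item has weight at most $p$ and every body over $I$ has weight at most $1-p$. Every valid bin over $I$ then has weight at most $1$. By linear programming duality, $V(p)$ is the maximum of $y(I)$ over all $p$-weights. A $p$-weight is {\it tight} if some item has weight $p$ and some body has weight $1-p$.

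We use the theorem of Hoberg and Rothvoss \cite{HR}: if the Gilmore--Gomory relaxation of an input for classic bin packing has value $z$, then the input can be packed into $z+O(\log z)$ bins.

\begin{lemma}\label{round}
If $(c,F)$ is a plan for $I$, then the items other than the $\min\{n,\lceil c\rceil\}$ largest ones can be partitioned into at most $F+O(\log F)$ bodies.
\end{lemma}
\begin{proof}
Number the items by non-increasing size. We may assume that $h_i\leq1$ for all $i$. Let $i$ be the first index with $h_i<1$, and $j$ the last one with $h_j>0$. If $i<j$, move the amount $\min\{1-h_i,h_j\}$ from $h_j$ to $h_i$, and replace the same amount of copies of $i$ in bodies by copies of $j$. No load increases. After at most $n$ such steps, $h_j=0$ holds for all $j>\lceil c\rceil$, so these items are covered fractionally by at most $F$ bodies. If $Q$ is a common denominator of the sizes, a body is a classic bin of capacity $1-\frac1Q$, and the cited theorem applies.
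\end{proof}

\begin{lemma}\label{sep}
If $c,F\geq0$ and $(c,F)$ is not a plan for $I$, then there are $\kappa\in[0,1]$ and a tight $\kappa$-weight $y$ such that $\kappa c+(1-\kappa)F<y(I)$.
\end{lemma}
\begin{proof}
A line separating $(c,F)$ from the plans has a non-negative normal. By duality, we get the inequality for some $\kappa$ and some $\kappa$-weight $y\neq0$. It remains true if $\kappa$ and $1-\kappa$ are replaced by the maximum weight of an item and the maximum weight of a body, respectively. Divide $y$ by the sum of these two numbers.
\end{proof}

\begin{lemma}\label{ivt}
Let $0\leq p_0<p_1\leq1$, and let $g(p,c,F)$ be continuous. Assume that $g\leq0$ for $p_0$ and some $p_0$-optimal plan, and that $g\geq0$ for $p_1$ and some $p_1$-optimal plan. Then $g=0$ for some $p\in[p_0,p_1]$ and some $p$-optimal plan.
\end{lemma}
\begin{proof}
Let $S$ be a closed square containing $[0,n]^2$ and the two given plans. Every plan is coordinatewise at least some plan in $[0,n]^2$. Thus, for every $p$, the $p$-optimal plans in $S$ form a non-empty convex set. The set of triples $(p,c,F)$, where $p\in[p_0,p_1]$ and $(c,F)\in S$ is $p$-optimal, is compact, and it has non-empty connected fibers over an interval. It is therefore connected, and $g$ has a zero in it.
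\end{proof}

\begin{lemma}\label{copies}
Let $y$ be a $p$-weight and let $k\geq1$ be an integer. If $s(X)<k$, then $y(X)\leq k-p$. In addition, $y(X)\leq s(X)$ holds for every multiset $X$.
\end{lemma}
\begin{proof}
As long as the load is at least $1$, remove a minimal sub-multiset of load at least $1$. It is a valid bin, so its weight is at most $1$. There are at most $k-1$ removals, and what remains is a body. For the second claim, $N$ copies of $X$ have weight at most $N\cdot s(X)+1$, for every $N$.
\end{proof}

\subsection{Two batches}
A body of an optimal solution may contain items of both batches, whose weight functions are unrelated. The next lemma shows that the two functions together still cannot fill it completely.

\begin{lemma}\label{farey}
Let $y_1$ be a $p$-weight on one batch, and let $y_2$ be a $\kappa$-weight on another batch. If $A$ and $B$ are multisets over the respective batches, and $s(A)+s(B)<1$, then
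$$y_1(A)+y_2(B)\leq1-p\kappa\ .$$
\end{lemma}
\begin{proof}
If $p\kappa=0$, we use the fact that weights do not exceed sizes. Otherwise, choose an irrational $\xi$ with $s(A)<\xi<1-s(B)$. Consider fractions $0\leq\frac ij<\xi<\frac{i'}{j'}\leq 1$ with $i'j-ij'=1$. The load of $j'$ copies of $A$ is below $i'$, and the load of $j$ copies of $B$ is below $j-i$. By Lemma \ref{copies},
$$y_1(A)+y_2(B)\leq\frac{i'-p}{j'}+\frac{j-i-\kappa}{j}=1-p\kappa+\Big(\frac1j-p\Big)\Big(\frac1{j'}-\kappa\Big)\ .$$
It remains to find such fractions for which the last product is not positive.

Start with $\frac01$ and $\frac11$, for which both factors are non-negative. Repeatedly replace one of the fractions by $\frac{i+i'}{j+j'}$, keeping $\xi$ between the two (this is the Stern--Brocot process \cite{GKP}). Every step preserves $i'j-ij'=1$, increases one denominator, and does not change the other one. Since $p,\kappa>0$, one of the factors eventually becomes negative. When this first happens, the other factor is non-negative.
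\end{proof}

The algorithms for our tight bounds have the following form. We assume that $I_1$ is not empty, since otherwise $I_2$ can be packed optimally.

\medskip
\noindent{\it The first batch.} Choose a value $p$ and a $p$-optimal plan $(c,F)$ for $I_1$, with $Y=V(p)>0$. Apply Lemma \ref{round}, and let the excluded largest items be the heads. Reserve bins $1,\ldots,\lceil c\rceil$ for the heads, and bins $1,\ldots,\hat F$ for the bodies, where $\lceil F\rceil\leq\hat F\leq F+O(\log F)$. Every bin receives at most one head and at most one body, and empty bins are not counted. The cost is at most $\max\{c,F\}+O(\log F)$.

\medskip
\noindent{\it The second batch.} Choose a target $m\geq\max\{c,F\}$ and a set $J\subseteq I_2$, where $J=I_2$ except in one case. If $(m-c,m-F)$ is a plan for $J$, apply Lemma \ref{round} to it. Put the heads into bins $\lceil c\rceil+1,\lceil c\rceil+2,\ldots$, and the bodies into bins $\hat F+1,\hat F+2,\ldots$. This packs $I_1\cup J$ into at most $m+O(\log m)$ valid bins.

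\medskip
Our task will be to prove that $(m-c,m-F)$ is a plan. Let $y_1$ be a $p$-weight with $y_1(I_1)=Y$, and let $e=\frac{F-c}Y$. We have
\begin{equation}\label{cF}
F=(1+pe)\,Y\qquad\mbox{and}\qquad c=(1-(1-p)e)\,Y\ .
\end{equation}
For a $\kappa$-weight $y_2$ on $J$, let
$$\Gamma=\frac{\kappa c+(1-\kappa)F}{Y}=1+e(p-\kappa)\geq0\ .$$
The {\it combined weight} $W$ is $\Gamma y_1$ on $I_1$ and $y_2$ on $J$. We call $y_2$ an {\it obstacle} if
\begin{equation}\label{obst}
\kappa(m-c)+(1-\kappa)(m-F)<y_2(J)\ ,\qquad\mbox{or equivalently,}\qquad W(I_1\cup J)>m\ .
\end{equation}
By Lemma \ref{sep}, if $(m-c,m-F)$ is not a plan for $J$, then there is a tight obstacle. We exclude obstacles by bounding the combined weight of every bin of an optimal solution.

\begin{lemma}\label{body}
The combined weight of a body over $I_1\cup J$ is at most
$$1-\kappa+\Gamma\kappa(1-p)\quad\mbox{if }\ \Gamma\leq1\ ,\qquad\mbox{and}\qquad 1-p\kappa+(\Gamma-1)(1-p)\quad\mbox{if }\ \Gamma\geq1\ .$$
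The combined weight of an item is at most $\kappa$ if $\kappa\geq p$, and at most $\Gamma p$ if $\kappa\leq p$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the parts of the body in the two batches, and let $a=y_1(A)$ and $b=y_2(B)$. We have $a\leq1-p$, $b\leq1-\kappa$, and $a+b\leq1-p\kappa$ by Lemma \ref{farey}. Write $\Gamma a+b$ as $\Gamma(a+b)+(1-\Gamma)b$ in the first case, and as $(a+b)+(\Gamma-1)a$ in the second case. An item has weight at most $\max\{\Gamma p,\kappa\}$, and $\Gamma p-\kappa=(p-\kappa)(1+pe)$, where $1+pe\geq0$ by (\ref{cF}).
\end{proof}

\section{Two batches for Max-OEBP}\label{max}
In this section $t\geq1$ is an integer and all sizes are in $(0,\frac1t)$. We start with the lower bound.

\begin{lemma}\label{lower}
Every $(r_1,r_2)$-algorithm, deterministic or randomized, satisfies $r_1+t(t+1)r_2\geq(t+1)^2$.
\end{lemma}
\begin{proof}
Let $K>2t$ be an integer, and let $N$ be a large multiple of $t+1$. The first batch has $N$ items of size $\frac1t-\frac1K$, so $OPT_1\leq\frac N{t+1}$. The second batch has $N(K-1)$ items of size $\frac1K$. One large item and $K-1$ small items form a valid bin, so $OPT\leq N$.

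The algorithm has $ALG_1$ bins with large items, and their loads are below $1+\frac1t$. Any other bin has load at most $1$. By comparing to the total size, we get
$$ALG+\frac{ALG_1}t\geq N\Big(1+\frac1t-\frac2K\Big)\ .$$
The input is fixed, so this also holds for expected costs. Letting $N$ and then $K$ grow, we obtain $r_2+\frac{r_1}{t(t+1)}\geq1+\frac1t$.
\end{proof}

For the upper bound, fix $0\leq\eps\leq R_t-1$, and let
$$u=\frac1{t+1}\ ,\qquad\lambda=\frac\eps t\ ,\qquad\rho=u(1-\lambda)\ .$$
The pair $(1+\eps,1+\rho)$ satisfies the inequality of Lemma \ref{lower} with equality. Since $\lambda\leq\frac1{t^2+t+1}<u$, we have
\begin{equation}\label{par}
t\lambda=\eps\leq\frac t{t^2+t+1}\leq\rho\leq u\ ,\qquad\mbox{and in particular}\qquad\rho\geq\frac1{t+2}\ .
\end{equation}

The value $p$ is the price of a head for the first batch. If it is small, we keep some bodies without heads, and if it is large, we keep some heads without bodies. The amounts are given by the continuous function
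$$e(p)=\begin{cases}
\dfrac{\lambda-p}{(1-p)(u-p)}&\mbox{for }\ 0\leq p\leq\lambda\ ,\\[2ex]
0&\mbox{for }\ \lambda\leq p\leq\rho\ ,\\[1ex]
-\dfrac{p-\rho}{p^2}&\mbox{for }\ \rho\leq p\leq u\ .
\end{cases}$$
For $p\leq\lambda$ it satisfies $0\leq e(p)\leq\frac{\lambda}{(1-\lambda)u}=\frac\lambda\rho\leq1$.

\begin{lemma}\label{first}
There are $p\in[0,u]$ and a $p$-optimal plan $(c,F)$ for $I_1$ such that $Y=V(p)>0$ and $F-c=e(p)\cdot Y$. This plan satisfies $\max\{c,F\}\leq(1+\eps)\cdot OPT_1$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{ivt} to $g=F-c-e(p)V(p)$. The plan $(|I_1|,0)$ is $0$-optimal, and it gives $g<0$. Since $t$ copies of any item form a body, a head can be replaced by $\frac1t$ of a body, and for $p=u$ this does not change the objective. Thus, there is a $u$-optimal plan with $c=0$, and it gives $g\geq0$. This proves that there is a solution of $g=0$. If it had $Y=0$, we would get $c=F=0$, which is not a plan.

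Since $Y\leq OPT_1$, by (\ref{cF}) it suffices to show that $pe(p)\leq\eps$ for $p\leq\lambda$, and that $-(1-p)e(p)\leq\eps$ for $p\geq\rho$. The first inequality follows from $e(p)\leq1$. For the second one, let $x=\frac1p\geq t+1$. Then $-(1-p)e(p)=(x-1)(1-\rho x)$. This concave quadratic has its maximum at $\frac12(1+\frac1\rho)\leq\frac{t+3}2\leq t+1$. Thus, its value is at most $t(1-\rho(t+1))=t\lambda=\eps$.
\end{proof}

The algorithm packs the first batch according to this plan, so $e=e(p)$.

\begin{lemma}\label{bins}
Let $y_2$ be a $\kappa$-weight on $J$, where $\kappa\leq u$. If $t=1$ and $p<\lambda$, assume also that $\kappa\geq\frac16$. Then every valid bin over $I_1\cup J$ has combined weight at most $1+\rho$.
\end{lemma}
\begin{proof}
Let $W$ denote the weight of the bin. We add the bounds of Lemma \ref{body} for its body and its head.

\smallskip
\noindent{\it Case 1: $p\leq\rho$ and $\kappa\geq p$.} Here $\Gamma\leq1$, and $W\leq1+\Gamma\kappa(1-p)$. Since $0\leq e\leq1$ and $u\leq\frac12$, the expression $\Gamma\kappa=\kappa(1+ep-e\kappa)$ is non-decreasing for $\kappa\in[0,u]$. Therefore,
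$$W\leq1+u(1-p)\big(1-e(u-p)\big)=1+u\big(1-\max\{p,\lambda\}\big)\leq1+\rho\ .$$

\noindent{\it Case 2: $p\geq\rho$ and $\kappa\leq p$.} Here $\Gamma\leq1$ and $\Gamma p=\rho+\kappa-\frac{\kappa\rho}p$. We get
$$W\leq\Gamma p+1-\kappa+\kappa(1-p)=1+\rho+\kappa\Big(1-p-\frac\rho p\Big)\leq1+\rho\ ,$$
since $p(1-p)\leq u(1-u)=\frac t{(t+1)^2}<\rho$.

\smallskip
\noindent{\it Case 3: $\kappa\leq p\leq\rho$.} Here $\Gamma\geq1$, and
$$W\leq\Gamma p+1-p\kappa+(\Gamma-1)(1-p)=1+e(p-\kappa)+p(1-\kappa)\ .$$
If $p\geq\lambda$, then $e=0$ and $W\leq1+p\leq1+\rho$. If $p<\lambda$ and $t\geq2$, then $W\leq1+2\lambda\leq1+\rho$ by (\ref{par}). If $p<\lambda$ and $t=1$, then $\frac16\leq\kappa\leq p<\lambda\leq\frac13$. In this range $(1-p)(\frac12-p)\geq\frac19$, so $e\leq3-9p$, and
$$W-1\leq(3-9p)\Big(p-\frac16\Big)+\frac{5p}6=\frac{47}{162}-9\Big(p-\frac8{27}\Big)^2<\frac13\leq\rho\ .$$

\noindent{\it Case 4: $\rho\leq p\leq\kappa$.} Here $\Gamma\geq1$, and
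\begin{equation}\label{gam}
\Gamma-1\leq\frac{(p-\rho)(u-p)}{p^2}\leq\frac{(u-\rho)^2}{4\rho^2}=\frac{u^2\lambda^2}{4\rho^2}\leq\frac{u^2}{4t^2}\ .
\end{equation}
Assume first that $t\geq2$. We have $\kappa(1-p)\leq u(1-\rho)=\rho-u(\rho-\lambda)$, and $\rho-\lambda\geq\frac\rho2\geq\frac u4$ by (\ref{par}). Thus,
$$W\leq1+\kappa(1-p)+(\Gamma-1)\leq1+\rho-\frac{u^2}4+\frac{u^2}{16}<1+\rho\ .$$

Now let $t=1$, so that $\frac13\leq\rho\leq p\leq\kappa\leq\frac12$. Since $(\frac12-p)(1-p)\leq p^2$, the first inequality of (\ref{gam}) gives $(\Gamma-1)(1-p)\leq p-\frac13$, that is, $\Gamma(1-p)\leq\frac23$. By (\ref{gam}) we also have $\Gamma\leq\frac{17}{16}$, so $\Gamma(2-p)\leq\frac23+\frac{17}{16}<\frac74$. With $A,B,a,b$ as in Lemma \ref{body}, we have $W\leq\Gamma a+b+\kappa$. We apply Lemma \ref{copies} to two or three copies of $A$ and of $B$.
\begin{itemize}
\item If $s(A)<\frac12$, then $2a\leq1-p$ and $b\leq1-\kappa$, so $W\leq\frac13+1$.
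\item If $\frac12\leq s(A)<\frac23$, then $3a\leq2-p$ and $2b\leq1-\kappa$, so $W\leq\frac7{12}+\frac34$.
\item If $s(A)\geq\frac23$, then $a\leq1-p$ and $3b\leq1-\kappa$, so $W\leq\frac23+\frac23$.
\end{itemize}
In all three cases $W\leq\frac43\leq1+\rho$.
\end{proof}

\begin{lemma}\label{second}
The second batch can be added such that the total cost is at most $(1+\rho)\cdot OPT+O(\log OPT)$.
\end{lemma}
\begin{proof}
At this stage the entire input is known, and we let $m=(1+\rho)\cdot OPT$. By Lemma \ref{first} and $\eps\leq\rho$, we have $m\geq\max\{c,F\}$. If Lemma \ref{bins} applies to $y_2$, then summing over the bins of an optimal solution gives $W(I_1\cup J)\leq m$, so $y_2$ is not an obstacle. Every tight $\kappa$-weight has $\kappa\leq u$, since $t+1$ copies of an item form a valid bin. Thus, unless $t=1$ and $p<\lambda$, there is no tight obstacle for $J=I_2$, and we are done.

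Assume now that $t=1$ and $p<\lambda\leq\frac13$. We know that there is no obstacle with $\frac16\leq\kappa\leq\frac12$. Call an item large if its size is above $\frac12$, and let $L$ be the number of large items in $I_2$.

\smallskip
\noindent{\it Case 1: $L\geq m-c$.} Let $J=I_2$, and assume by contradiction that $y_2$ is an obstacle with $\kappa<\frac16$. Increase the weight of every large item of $J$ to $\kappa'=\frac{1-\kappa}2>\kappa$. In a body with a large item, the other items have load below $\frac12$, and so their weight is at most $\frac{1-\kappa}2$. Thus, every body still has weight at most $1-\kappa$. The total weight grows by at least $(\kappa'-\kappa)(m-c)$, and by (\ref{obst}) it now exceeds $\kappa'(m-c)+(1-\kappa)(m-F)$. Dividing by $\kappa'+1-\kappa$ gives a $\frac13$-weight that is an obstacle, a contradiction. Hence $(m-c,m-F)$ is a plan for $I_2$.

\smallskip
\noindent{\it Case 2: $L<m-c$.} Let $J$ consist of the items of $I_2$ of size at least $\frac16$. A body over $J$ has at most five items, so a tight $\kappa$-weight has $1-\kappa\leq5\kappa$. Hence there is no tight obstacle, and we pack $I_1\cup J$ into at most $m+O(\log m)$ bins. All large items of $I_2$ become heads. Add the remaining items by First Fit. If no new bin is opened, we are done.

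Otherwise, every bin except for the last one was unable to receive an item of size below $\frac16$. Its load is therefore at least $1$, and its load without its largest item is above $\frac56$. Give an item of size $x$ the weight $w(x)=\min\{x,\frac13\}$. A valid bin has weight at most $\frac43$, so the total weight is at most $\frac43\cdot OPT$.

Consider a bin other than the last one, with $k$ items of size above $\frac13$. Its weight is at least $1$ if $k=0$ or $k\geq3$, and it is at least $\frac13+\frac56$ if $k=1$. If $k=2$ and at most one item is large, its weight is at least $\frac23+\frac56-\frac12=1$.

In the remaining case the bin has a large head, and a body $X$ with a large item. This body belongs to the first batch. Let $d(X)=1-p-y_1(X)\geq0$. We have $w\geq y_1$ on $I_1$, by Lemma \ref{copies} and $p<\frac13$, so the weight of the bin is at least $\frac13+y_1(X)\geq1-d(X)$. The first batch has at most $F+O(\log F)$ bodies, and their total weight under $y_1$ is at least $Y-p\lceil c\rceil\geq(1-p)F-1$. Thus, the sum of all the values $d(X)$ is $O(\log F)$. We find that $ALG\leq\frac43\cdot OPT+O(\log OPT)$, and $\frac43\leq1+\rho$.
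\end{proof}

Lemmas \ref{first} and \ref{second} give a $(1+\eps,1+\rho)$-algorithm with logarithmic additive terms. Taking $\eps=\min\{r_1,R_t\}-1$ and using Lemma \ref{lower}, we obtain the main result.

\begin{theorem}\label{main}
Consider Max-OEBP with two batches, shared bins, and sizes in $(0,\frac1t)$ for an integer $t\geq1$. For $1\leq r_1\leq r_2$, an $(r_1,r_2)$-algorithm exists if and only if $r_1+t(t+1)r_2\geq(t+1)^2$. In particular, the best asymptotic approximation ratio is $R_t$, and it is $\frac43$ for sizes in $(0,1)$.
\end{theorem}

\section{The fair version and items of size $1$}\label{more}
In the fair version, a head of the first batch cannot be placed on a body of the second batch. It turns out that keeping bodies without heads is then sufficient for every bound on the sizes.

\begin{theorem}\label{fair}
Let $0<\beta\leq1$ and $q=\lceil\frac1\beta\rceil$. The best asymptotic approximation ratio for the fair version with two batches, shared bins, and sizes in $(0,\beta]$ is $R_q$. It is $\frac43$ for $\beta=1$, and $\frac97$ for $\frac12\leq\beta<1$.
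\end{theorem}
\begin{proof}
For the lower bound, let $N$ be a large multiple of $q+1$. The first batch has $N$ items of size $\frac1{q+1}$, so $OPT_1=\frac N{q+1}$. The second batch has $qN$ items of size $\frac1q\leq\beta$. One item of the first batch followed by $q$ items of the second batch is a valid bin, so $OPT\leq N$. No bin has more than $q+1$ items, and a bin without an item of the first batch has at most $q$ items. Thus, $q\cdot ALG+ALG_1\geq(q+1)N$. A ratio of $r$ therefore requires $qr+\frac r{q+1}\geq q+1$, that is, $r\geq R_q$. The same argument applies to expected costs.

For the upper bound, let $R=R_q$ and $\rho=R-1$, so that $R=\rho\cdot\frac{(q+1)^2}q$. Let $n=|I_1|$, and apply Lemma \ref{ivt} to $g=F-R\cdot V(p)$. For a sufficiently small $p_0>0$, the constant function $p_0$ is a $p_0$-weight, so $(n,0)$ is $p_0$-optimal, and it gives $g<0$. If $I_1$ has $k$ items of size $1$, then $(k,2n)$ is $1$-optimal, and it gives $g>0$. We obtain $p>0$ and a $p$-optimal plan with $F=RY$, where $Y>0$ since $(0,0)$ is not a plan. By (\ref{cF}), $e=\frac\rho p$, so $c<F$ and $\Gamma=R-\frac{\rho\kappa}p$.

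We claim that $p\leq\frac1q$. This is obvious for $q=1$. For $q\geq2$, a body can hold $q-1$ copies of any item. Thus, $p>\frac1q$ would imply $c=0$, and then $Y=(1-p)RY$, that is, $p=\frac q{(q+1)^2}<\frac1q$.

Use the algorithm of Section \ref{tools} with $J=I_2$ and $m=R\cdot OPT\geq F$. Since $\lceil c\rceil\leq\hat F$, no head of the first batch meets a body of the second batch, and the packing obeys the fair rule. It remains to exclude tight obstacles. They have $\kappa\leq\frac1q$, as $q$ copies of an item form a valid bin. We show that every bin of an optimal fair solution has combined weight $W\leq R$.

A bin with no item of $I_2$ has $W\leq\Gamma\leq R$. Any other bin consists of a body and a head from $I_2$, whose weight is at most $\kappa$. If $\kappa\geq p$, then $\Gamma\leq1$. Write $\kappa=\frac{x^2}q$, where $0\leq x\leq1$. By Lemma \ref{body} and the inequality of arithmetic and geometric means,
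$$W-1\leq\kappa(1-p)\Big(R-\frac{\rho\kappa}p\Big)\leq\kappa\big(\sqrt R-\sqrt{\rho\kappa}\,\big)^2=\rho\cdot\Big(\frac{x(q+1-x)}q\Big)^2\leq\rho\ ,$$
where the last step follows from $(1-x)(q-x)\geq0$. If $\kappa\leq p$, then $\Gamma\geq1$, and Lemma \ref{body} gives
$$W-1\leq(1-p)\Big(\rho-\frac{\rho\kappa}p+\kappa\Big)\leq\max\{\rho,\ p(1-p)\}\ ,$$
since the middle expression is linear in $\kappa$. Finally, $p(1-p)\leq\frac14<\rho$ for $q=1$, and $p(1-p)\leq\frac{q-1}{q^2}<\rho$ for $q\geq2$.
\end{proof}

We return to Max-OEBP. With items of size $1$, a tight weight may have $\kappa>\frac12$, and the proof of Theorem \ref{main} does not apply. A simpler algorithm still improves on the ratio of $2$ for separate bins.

\begin{proposition}\label{ones}
The best asymptotic approximation ratio for Max-OEBP with two batches, shared bins, and sizes in $(0,1]$ is at least $\frac43$ and at most $\frac32$.
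\end{proposition}
\begin{proof}
The lower bound follows from Lemma \ref{lower}. Let $M=OPT_1$, and let $k_j$ be the number of items of size $1$ in $I_j$, so $k_1\leq M$ and $k_1+k_2\leq OPT$. Let $c\geq k_1$ be the smallest integer such that $I_1$ without its $c$ largest items can be partitioned into at most $\lfloor\frac{3M}2\rfloor$ bodies. Use such a partition with the minimum number $f$ of bodies. At most one of them has load below $\frac12$.

By exchanging items, $I_1$ has an optimal packing whose heads are the $M$ largest items. Any head of size below $1$ can become a body, so $c\leq\max\{k_1,\lceil\frac M2\rceil\}$. For the same reason, if $c>k_1$, then $f=\lfloor\frac{3M}2\rfloor\geq c$. Put the $c$ largest items on distinct bodies as long as this is possible, and then into bins of their own. Only items of size $1$ get bins of their own in this way.

For the second batch, put the items of size $1$ on bodies without heads, and then into new bins. The number of bins is now $\max\{f,c+k_2\}\leq\frac32\cdot OPT+1$. Add the other items by First Fit Decreasing. If this opens a new bin, let $\theta<1$ be the size of the item that opens the last bin, and consider the other bins at that time. Each has load at least $1$, and load at least $1-\theta$ without its largest item.

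Let $w(x)=\min\{x,\frac12\}$, and consider such a bin with weight below $1$. It has exactly one item of size above $\frac12$, and its other items have load in $[1-\theta,\frac12)$. Thus, $\theta>\frac12$, so these other items belong to $I_1$, and the bin contains one of the $f$ bodies. Since the load is at least $1$, the bin also has an item outside this body. This is either one of the $c$ largest items of $I_1$, or an item of $I_2$ of size above $\frac12$. In both cases the body cannot contain the unique item of size above $\frac12$, so its load is below $\frac12$. There is at most one such body. Every valid bin has weight at most $\frac32$, and we get $ALG-2\leq\frac32\cdot OPT$.
\end{proof}

\section{Conclusion}
We found the exact benefit of sharing bins between two batches, for Max-OEBP with sizes in $(0,\frac1t)$, and the tight ratio with shared bins for the fair version and every bound on the sizes. For Max-OEBP with sizes in $(0,\beta]$, the tight ratio remains open. In particular, we do not know whether items of size $1$ increase it above $\frac43$. It would also be interesting to study three or more batches, and the variant Min-OEBP, in which the smallest item of a bin is the excluded one.

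\begin{thebibliography}{99}

\bibitem{BEL} J.~Balogh, L.~Epstein, and A.~Levin. More on ordered open end bin packing. arXiv:2010.07119, 2020.

\bibitem{Dosa} G.~D\'osa. Batched bin packing revisited. {\it Journal of Scheduling}, 20:199--209, 2017.

\bibitem{E16} L.~Epstein. More on batched bin packing. {\it Operations Research Letters}, 44(2):273--277, 2016.

\bibitem{E21} L.~Epstein. Open-end bin packing: new and old analysis approaches. arXiv:2105.05923, 2021.

\bibitem{GG} P.~C. Gilmore and R.~E. Gomory. A linear programming approach to the cutting-stock problem. {\it Operations Research}, 9(6):849--859, 1961.

\bibitem{GKP} R.~L. Graham, D.~E. Knuth, and O.~Patashnik. {\it Concrete Mathematics}, Section 4.5. Addison-Wesley, second edition, 1994.

\bibitem{GJY} G.~Gutin, T.~Jensen, and A.~Yeo. Batched bin packing. {\it Discrete Optimization}, 2(1):71--82, 2005.

\bibitem{HR} R.~Hoberg and T.~Rothvoss. A logarithmic additive integrality gap for bin packing. In {\it Proc. 28th ACM-SIAM Symposium on Discrete Algorithms}, pages 2616--2625, 2017.

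\bibitem{LL} C.~C. Lee and D.~T. Lee. A simple on-line bin-packing algorithm. {\it Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{LDY} J.~Y.-T. Leung, M.~Dror, and G.~H. Young. A note on an open-end bin packing problem. {\it Journal of Scheduling}, 4(4):201--207, 2001.

\bibitem{YL} J.~Yang and J.~Y.-T. Leung. The ordered open-end bin-packing problem. {\it Operations Research}, 51(5):759--770, 2003.

\bibitem{Zhang} G.~Zhang. Parameterized on-line open-end bin packing. {\it Computing}, 60(3):267--273, 1998.

\end{thebibliography}

\end{document}
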